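\documentclass[oneside,reqno,11pt,a4paper]{amsart}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,bm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pk}{\mathbb{P}_k}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\uv}{\underline{v}}
\newcommand{\uw}{\underline{w}}
\newcommand{\uz}{\underline{z}}
\newcommand{\uI}{\underline{I}}
\newcommand{\U}{\underline{U}_h}
\newcommand{\Uc}{\widehat{\underline{U}}_h}
\newcommand{\Ut}{\widetilde{\underline{U}}_h}
\newcommand{\Ub}{\underline{U}_{h,0}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bp}{\bm{p}}
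\newcommand{\bq}{\bm{q}}
\newcommand{\br}{\bm{r}}
\newcommand{\be}{\bm{e}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\RM}{\mathrm{RM}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}

\title[BDDC for weakly stabilised hybrid methods]{BDDC preconditioners for weakly stabilised hybrid methods on polytopal meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how the Balancing Domain Decomposition by Constraints (BDDC) preconditioner for the equal-order Hybridizable Discontinuous Galerkin discretisation of the Poisson problem depends on the stabilisation parameter $\tau\le1/h$ when the cells are not simplices. The existing polytopal theory requires $\tau\simeq1/h$. We work in dimension $d=2,3$, with regular quasi-uniform meshes and bi-Lipschitz subdomains of size $H$ with regular coarse faces. For the usual choice $\tau=1$, scalability can fail. With face averages and arithmetic weights, the condition number satisfies $\kappa\gtrsim1/(\tau H)$ if all the faces of one interior subdomain are jagged. On Cartesian meshes with enough subdomains, $\kappa\gtrsim h/(\tau H^2)$ for every weighting of bounded range and any choice of fewer than $\frac12(H/h)^{d-1}$ constraints per face. We give two remedies. For general polytopal meshes and every fixed degree, one flux moment per face and a new weighting yield $\kappa\lesssim(1+\ln_+(H/\ell))^2+\ell^2/H^2$ with $\ell=(h/\tau)^{1/2}$, and the last term matches the Cartesian lower bound. At the lowest order, on Voronoi meshes with a regular Delaunay dual in each subdomain, this term can be removed. Although the problem is scalar, constraining $d(d+1)/2$ rigid-body moments per face gives $\kappa\lesssim(1+\ln(H/h))^2$ uniformly in $\tau$, with arithmetic weights.
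\end{abstract}

\maketitle

\section{Introduction}

Hybrid methods, such as the Hybridizable Discontinuous Galerkin (HDG) method \cite{CGL} and the Hybrid High-Order (HHO) method \cite{DD}, place polynomial unknowns on the cells and faces of a polytopal mesh. Their energy is the sum of a consistent term, built from a reconstructed gradient, and a stabilisation of strength $\tau$ that ties the face unknowns to the cell unknowns. HHO methods take $\tau\simeq1/h$. The equal-order HDG method is normally used with the much weaker value $\tau\simeq1$, for which the classical error analysis on general meshes gives its best order for the flux \cite{CCPS}.

Balancing Domain Decomposition by Constraints (BDDC) \cite{Dohrmann} is among the most scalable preconditioners for the resulting linear systems. It is specified by a set of constraints on each coarse face and by a weighting operator that restores continuity between subdomains. For hybrid methods the standard choices are the mean value on each coarse face and the arithmetic average. The expected condition number is $\kappa\lesssim L^2$, where $L=1+\ln(H/h)$ and $H$ is the subdomain size.

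On simplicial meshes, Tu and Wang \cite{TuWang} proved this bound for HDG, including the case $\tau\simeq1$. There the consistent term alone controls the face unknowns \cite{CDGT}. On polytopal meshes, Badia, Droniou, Manyer and Tushar \cite{BDMT} obtained the same bound from the discrete trace theory of \cite{BDT} and a face truncation estimate. They assume that the energy is equivalent to the discrete $H^1$-seminorm, which for equal-order HDG means $\tau\simeq1/h$. Their experiments use HDG with $\tau=1$ on simplices, and a different scheme with $\tau\simeq1/h$ on Voronoi meshes. What happens if one keeps $\tau=1$ on the polytopal meshes? Non-simplicial cells carry \emph{hourglass modes} \cite{FB}, that is, non-constant face values with zero reconstructed gradient; their number is the $M$-index of \cite{CFS}. Only the stabilisation sees these modes, and comparison with the case $\tau=1/h$ gives no more than $\kappa\lesssim L^2/(\tau h)$. To our knowledge, no better bound and no lower bound is known. Recent work on hybrid solvers treats other questions, such as polytopal multigrid for HHO \cite{BM} and robustness in physical parameters \cite{HLR}.

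In this work we answer the question in terms of the length $\ell=(h/\tau)^{1/2}$. Under Assumptions \ref{ass:mesh} and \ref{ass:sub} on the mesh and the subdomains, we prove the following.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \emph{The standard preconditioner can lose scalability.} If all coarse faces of one interior subdomain are jagged, then $\kappa\gtrsim1/(\tau H)$ (Theorem \ref{thm:jagged}). For $\tau=1$ and $N$ subdomains in a domain of unit size, this is $N^{1/d}$. It already happens at the lowest order on a honeycomb mesh.
\item \emph{On Cartesian meshes, no small coarse space restores it.} For every degree, every weighting of bounded range, and any choice of fewer than $\frac12(H/h)^{d-1}$ constraints per coarse face, $\kappa\gtrsim\ell^2/H^2$ once there are enough subdomains (Theorem \ref{thm:cart}).
\item \emph{This is the worst case, up to a logarithmic term.} On general polytopal meshes and for every degree, one flux moment per coarse face and a weighting with local solves near the wirebasket give $\kappa\lesssim(1+\ln_+(H/\ell))^2+\ell^2/H^2$ (Theorem \ref{thm:general}). For $\tau=1$ this is polylogarithmic whenever $H\ge\sqrt h$.
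\item \emph{Voronoi meshes allow full robustness at the lowest order.} If the Delaunay dual of each subdomain is regular (Assumption \ref{ass:vor}), three constraints per coarse face in two dimensions, or six in three dimensions, give $\kappa\lesssim L^2$ uniformly in $\tau$, with arithmetic weights (Theorem \ref{thm:voronoi}).
\end{enumerate}
The constraints in (4) are moments against rigid motions. They appear in a scalar problem because the HDG method penalises the normal jumps of the flux with weight $1/\tau$. On a Voronoi mesh, these jumps are the elongations of the bars of the Delaunay framework when the flux is read as a displacement. Below the length $\ell$ the face unknowns therefore behave as tractions on an elastic body, and the coarse space has to transmit their net force and torque. The truncation estimate is accordingly used twice: for the potential above the length $\ell$, and by duality for the flux below it.

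Several of our tools are borrowed. The link between orthogonal dual meshes and bar frameworks goes back to Maxwell \cite{Maxwell}. Rigid-body constraints are classical in substructuring for elasticity \cite{KW}, and flux-weighted constraints were used for advection--diffusion in \cite{TuLi}. The weighting in (3) combines deluxe scaling \cite{DW} with patch solves reminiscent of the vertex space method \cite{Smith}. Face cut-off functions and logarithmic inequalities near the wirebasket are standard for conforming elements \cite[Section 4.6]{TW}.

The paper proceeds as follows. Section \ref{sec:prelim} fixes the setting. Section \ref{sec:trunc} proves truncation estimates in the weakly stabilised energy. Section \ref{sec:bddc} defines the preconditioners and proves the upper bounds. Section \ref{sec:app} proves the lower bounds on particular meshes and discusses other schemes. The paper contains no numerical experiments.

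\subsection{Preliminaries}\label{sec:prelim}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded polytopal domain. We consider the Poisson problem with homogeneous Dirichlet conditions, and a polytopal mesh with cells $t$, faces $f$ and largest cell diameter $h$.

\begin{assumption}[Mesh regularity]\label{ass:mesh}
The mesh is regular in the sense of \cite[Definition 1.9]{DD} and quasi-uniform.
\end{assumption}

We fix a degree $k\ge0$ and a parameter $0<\tau\le1/h$, and set
\[
\ell\doteq(h/\tau)^{1/2}\ge h .
\]
The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on $d$, $k$ and the constants in the assumptions in force. In particular, $C$ is independent of $\tau$, $h$, $H$ and the number of subdomains. We write $a\simeq b$ if $a\lesssim b\lesssim a$, and $\|\cdot\|_X$ for the $L^2(X)$-norm. Each cell has $\lesssim1$ faces, $|t|\simeq h^d$ and $|f|\simeq h^{d-1}$. We fix points $x_t\in t$ and $x_f\in f$.

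For a union of cells $T$, the hybrid space $\U(T)$ consists of the families $\uv=((v_t)_t,(v_f)_f)$ with $v_t\in\Pk(t)$ and $v_f\in\Pk(f)$, indexed by the cells of $T$ and their faces. We denote by $v_h$ the function equal to $v_t$ on each cell. In integrals and norms over unions of faces, $v$ stands for the function equal to $v_f$ on each face. The reconstructed gradient $\bG_t\uv\in\Pk(t)^d$ is defined by
\begin{equation}\label{eq:G}
\int_t\bG_t\uv\cdot\bp=-\int_tv_t\dive\bp+\int_{\partial t}v\,\bp\cdot\bn_t\qquad\forall\bp\in\Pk(t)^d,
\end{equation}
where $\bn_t$ is the outer normal. Eliminating the flux $-\bG_t\uv$ from the HDG equations leaves the symmetric problem whose cell energy is \cite{CDE}
\begin{equation}\label{eq:energy}
\|\uv\|_{\A,t}^2\doteq\|\bG_t\uv\|_t^2+\tau\|v-v_t\|_{\partial t}^2 .
\end{equation}
We also use
\[
\|\uv\|_{0,t}^2\doteq\|v_t\|_t^2+h\|v\|_{\partial t}^2,\qquad
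|\uv|_{1,t}^2\doteq\|\nabla v_t\|_t^2+h^{-1}\|v-v_t\|_{\partial t}^2 .
\]
An index $T$ in place of $t$ means that the squares are summed over the cells of $T$. Let $\pi_t,\pi_f$ be the $L^2$-projectors on $\Pk(t),\Pk(f)$, and let $\uI g\doteq((\pi_tg)_t,(\pi_fg)_f)$. The following estimates are standard \cite[Chapters 1 and 2]{DD}; the first one uses $\tau\le1/h$. For $g\in H^1(t)$,
\begin{gather}
\|\uv\|_{\A,t}\lesssim|\uv|_{1,t}\lesssim h^{-1}\|\uv\|_{0,t},\qquad h^{1/2}\|v_t\|_{\partial t}\lesssim\|v_t\|_t,\label{eq:inv}\\
\|g\|_{\partial t}\lesssim h^{-1/2}\|g\|_t+h^{1/2}\|\nabla g\|_t,\qquad\|g-\pi_tg\|_{\partial t}\lesssim h^{1/2}\|\nabla g\|_t,\label{eq:tr}\\
|\uI g|_{1,t}\lesssim\|\nabla g\|_t,\qquad\|\uI g\|_{0,t}\lesssim\|g\|_t+h\|\nabla g\|_t.\label{eq:interp}
\end{gather}

The cells are agglomerated into at least two subdomains $T$. An \emph{interior coarse face} is the union of the closed fine faces shared by two given subdomains, when there are any. A \emph{boundary coarse face} is defined likewise from one subdomain and $\partial\Omega$. On each coarse face $F$ we let $\bn_F$ be the piecewise constant outer normal of one adjacent subdomain. The \emph{wirebasket} $\Sigma$ is the set of points lying on at least two coarse faces, and $\Sigma_s\doteq\{x\in\R^d:\dist(x,\Sigma)<s\}$.

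\begin{assumption}[Subdomain regularity]\label{ass:sub}
There are $H\ge h$ and $C_0\ge1$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Each subdomain is the image of $(0,H)^d$ under a $C_0$-bi-Lipschitz map of $\R^d$. Any $x,y\in\Omega$ are joined in $\Omega$ by a path of length at most $C_0|x-y|$.
\item Each coarse face $F$ contains the centre of a ball of radius $H/C_0$ that meets no other coarse face. If $F$ is interior, then $|\int_F\bn_F|\ge H^{d-1}/C_0$.
\item $|\Sigma_s\cap B(x,r)|\le C_0s^2r^{d-2}$ for all $x\in\R^d$ and $h\le s\le r\le H$.
\end{enumerate}
\end{assumption}

Condition (a) allows interfaces that zigzag at the scale $h$, as they must on a honeycomb mesh. Condition (c) holds if the wirebasket of each subdomain consists of boundedly many points ($d=2$) or uniformly bi-Lipschitz arcs ($d=3$). We set
\[
L\doteq1+\ln(H/h),\qquad\ell_H\doteq\min(\ell,H),\qquad\rho_s(x)\doteq s+\dist(x,\Sigma).
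\]
For $s\ge h$, the values of $\rho_s$ at two points at distance at most $h$ differ by a factor of at most $2$. By a volume count, each subdomain has $\lesssim1$ coarse faces. Pulling back to the cube shows that the Poincar\'e inequality holds on $T$ with constant $\lesssim H$, and that each $g\in H^1(T)$ has an extension, still denoted by $g$, with
\begin{equation}\label{eq:ext}
\|g\|_{\R^d}\lesssim\|g\|_T,\qquad\|\nabla g\|_{\R^d}+H^{-1/2}\|g\|_{\partial T}\lesssim\|\nabla g\|_T+H^{-1}\|g\|_T .
\end{equation}

A bounded domain $D$ is a \emph{John domain} with constant $C_J$ if every point can be joined to a fixed point of $D$ by a path $\gamma$, parametrised by arc length, with $\dist(\gamma(s),\partial D)\ge s/C_J$. Bi-Lipschitz images of cubes are John domains. Let $\RM$ be the space of rigid motions $x\mapsto\bm a+Mx$ with $M$ skew-symmetric, and let $\bm\varepsilon$ be the symmetric gradient.

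\begin{theorem}[Divergence and Korn inequalities \cite{ADM,DRS}]\label{thm:john}
Let $D$ be a John domain. With $C$ depending only on $d$ and $C_J$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item each $g\in L^2(D)$ with zero mean equals $\dive\bphi$ for some $\bphi\in H^1_0(D)^d$ with $\|\nabla\bphi\|_D\le C\|g\|_D$;
\item for each $\bphi\in H^1(D)^d$ there is $\br\in\RM$ with $\|\nabla(\bphi-\br)\|_D+\diam(D)^{-1}\|\bphi-\br\|_D\le C\|\bm\varepsilon(\bphi)\|_D$.
\end{enumerate}
\end{theorem}

Assumptions \ref{ass:mesh} and \ref{ass:sub} are in force in the rest of the paper.

\section{Truncation estimates in the weakly stabilised energy}\label{sec:trunc}

For $\tau\ll1/h$ the energy does not control $|\cdot|_{1,T}$ uniformly, so the trace and truncation estimates of \cite{BDT,BDMT} cannot be applied to it. We first show that a function of bounded energy is an $H^1$ function plus a remainder of size $\ell$ in $L^2$. The remainder is measured by
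\[
\N_T(\uz)\doteq\|\uz\|_{\A,T}+\ell^{-1}\|\uz\|_{0,T}.
\]

\begin{theorem}[Two-scale splitting]\label{thm:split}
Let $T$ be a subdomain, $\uv\in\U(T)$, and $c_T$ the mean of $v_h$ on $T$. There is $u\in H^1(T)$ with mean $c_T$, and with $u=c_T$ if $\ell\ge H$, such that $\uz\doteq\uv-\uI u$ satisfies
\begin{equation}\label{eq:split}
\|\nabla u\|_T+\ell^{-1}\|v_h-u\|_T+\N_T(\uz)\lesssim\|\uv\|_{\A,T}.
\end{equation}
\end{theorem}

For a piecewise polynomial $\mu$ on an interior coarse face $F$, we define
\begin{equation}\label{eq:NF}
\N_F(\mu)\doteq\tau^{1/2}\|\mu\|_F+\ell^{-1}\sup_{\bphi\in H^1(\R^d)^d\setminus\{0\}}\frac{\big|\int_F\mu\,\bphi\cdot\bn_F\big|}{\|\nabla\bphi\|_{\R^d}+\ell_H^{-1}\|\bphi\|_{\R^d}} .
\end{equation}
This is an $H^{-1/2}$-type norm of the vector field $\mu\bn_F$. It depends on $F$ alone, so it can pass information between the two subdomains that share $F$.

\begin{theorem}[Truncation estimates]\label{thm:trunc}
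Let $T$ be a subdomain.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $h\le\delta\le H$, $\uv\in\U(T)$ and $c_T$ is the mean of $v_h$, then
\begin{equation}\label{eq:dhardy}
\sum_{t\subset T}\frac{\|\uv-c_T\|_{0,t}^2}{\rho_\delta(x_t)^2}\lesssim\Big[\Big(1+\ln\frac H\delta\Big)^2+\frac{\ell^2}{\delta^2}\Big]\|\uv\|_{\A,T}^2 .
\end{equation}
\item If $F$ is an interior coarse face of $T$ and $\uz\in\U(T)$, then
\begin{equation}\label{eq:dual}
\tau^{1/2}\|z\|_F\le\N_T(\uz),\qquad\N_F(z)\lesssim L\,\N_T(\uz),\qquad\Big|\int_Fz\,\bn_F\Big|\lesssim L^{1/2}H^{d/2-1}(H+\ell)\N_T(\uz).
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Cut-off functions and technical lemmas}
For a continuous function $\chi$ we set $\chi\uv\doteq((\chi(x_t)v_t)_t,(\chi(x_f)v_f)_f)$. Let $\delta\ge h$, and let $\chi:\R^d\to[0,1]$ be Lipschitz with $|\nabla\chi|\lesssim1/\rho_\delta$. Then $\|\chi\uv-\chi(x_t)\uv\|_{0,t}\lesssim h\rho_\delta(x_t)^{-1}\|\uv\|_{0,t}$, so \eqref{eq:inv} gives
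\begin{equation}\label{eq:mult}
\|\chi\uv\|_{\A,t}\lesssim\|\uv\|_{\A,t}+\rho_\delta(x_t)^{-1}\|\uv\|_{0,t}.
\end{equation}

Let $F$ be shared by $T$ and $T'$, and let $\Gamma_F$ be the union of the other coarse faces of these two subdomains. Points $x\in F$ and $y\in\Gamma_F$ are joined on $\partial T$ or on $\partial T'$ by a path of length $\lesssim|x-y|$, and this path meets $\Sigma$. Hence $2\dist(x,\Sigma)\le C_1\dist(x,\Gamma_F)$ on $F$, for some $C_1\lesssim1$. The function $\vartheta_{F,\delta}\doteq\min\{1,C_1\dist(\cdot,\Gamma_F)/\rho_\delta\}$ therefore satisfies
\begin{equation}\label{eq:cut}
\vartheta_{F,\delta}=1\ \text{ on }F\setminus\Sigma_\delta,\qquad\vartheta_{F,\delta}=0\ \text{ on }\Gamma_F,\qquad|\nabla\vartheta_{F,\delta}|\lesssim1/\rho_\delta .
\end{equation}

\begin{lemma}[Discrete Green formula]\label{lem:green}
For $\uv\in\U(T)$ and $\bphi\in H^1(T)^d$,
\[
\Big|\int_{\partial T}v\,\bphi\cdot\bn_T-\int_Tv_h\dive\bphi\Big|\lesssim\sum_{t\subset T}\|\uv\|_{\A,t}\big(\|\bphi\|_t+\ell\|\nabla\bphi\|_t\big).
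\]
\end{lemma}
\begin{proof}
Take $\bp=\pi_t\bphi$ in \eqref{eq:G}. Integrate by parts, use $\int_t\nabla v_t\cdot\pi_t\bphi=\int_t\nabla v_t\cdot\bphi$, and integrate by parts again. This gives
\[
\int_{\partial t}v\,\bphi\cdot\bn_t-\int_tv_t\dive\bphi=\int_t\bG_t\uv\cdot\bphi+\int_{\partial t}(v-v_t)(\bphi-\pi_t\bphi)\cdot\bn_t .
\]
By \eqref{eq:tr}, $\|\bphi-\pi_t\bphi\|_{\partial t}\lesssim\tau^{1/2}\ell\|\nabla\bphi\|_t$. We sum over $t$, and the interior faces cancel on the left.
\end{proof}

\begin{lemma}[Logarithmic Hardy inequality]\label{lem:hardy}
For $h\le s\le R\le H$ and $g\in H^1(T)$,
\[
\|g/\rho_s\|_T\lesssim\Big(1+\ln\frac Rs\Big)\big(\|\nabla g\|_T+R^{-1}\|g\|_T\big),\qquad\|1/\rho_s\|_T^2\lesssim\Big(1+\ln\frac Hs\Big)H^{d-2}.
\]
\end{lemma}
\begin{proof}
Let $r_j=2^{-j}R$, and let $J$ be the largest integer with $r_J\ge s$. Then
\begin{equation}\label{eq:layers}
\rho_s^{-2}\lesssim R^{-2}+\sum_{m=0}^Jr_m^{-2}\mathbf 1_{\Sigma_{r_m}} .
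\end{equation}
With $R=H$, Assumption \ref{ass:sub}(c) gives the second estimate.

For the first, extend $g$ by \eqref{eq:ext} and put $M=\|\nabla g\|_T+R^{-1}\|g\|_T$. Write $g=\sum_{j\ge0}g_j$, by restricting the Fourier transform to $|\xi|\le1/r_0$ for $j=0$ and to $1/r_{j-1}<|\xi|\le1/r_j$ for $j\ge1$. By Plancherel's theorem, the numbers $a_j=\|g_j\|_{\R^d}/r_j$ satisfy $\sum_ja_j^2\lesssim M^2$.

Let $K$ be a Schwartz function whose Fourier transform equals $1$ on the unit ball, and let $K_j=r_j^{-d}K(\cdot/r_j)$. Then $g_j=K_j*g_j$, so $|g_j|^2\lesssim|K_j|*|g_j|^2$. For $j\le m\le J$, cover $\R^d$ by a lattice of balls of radius $r_j$ and apply Assumption \ref{ass:sub}(c) in each ball. This gives $\int_{\Sigma_{r_m}}|K_j(x-y)|\,dx\lesssim(r_m/r_j)^2$ for all $y$, and hence $\|g_j\|_{\Sigma_{r_m}}\lesssim r_ma_j$. Since also $\|\sum_{j>m}g_j\|_{\R^d}\lesssim r_mM$, the Cauchy--Schwarz inequality yields $\|g\|_{\Sigma_{r_m}}^2\lesssim(m+1)r_m^2M^2$. By \eqref{eq:layers}, $\|g/\rho_s\|_T^2\lesssim(J+1)^2M^2$.
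\end{proof}

\subsection{Proof of Theorem \ref{thm:split}}
Let $m=\lceil H/\ell\rceil$ and $r=H/m\le\ell$. Let $D\subset T$ be the image, under the map of Assumption \ref{ass:sub}(a), of a box with sides in $[r,2r]$, and let $c_D$ be the mean of $v_h$ on $D$. Theorem \ref{thm:john}(i) provides $\bphi\in H^1_0(D)^d$ with $\dive\bphi=v_h-c_D$ and $\|\nabla\bphi\|_D\lesssim\|v_h-c_D\|_D$. Moreover $\|\bphi\|_D\lesssim\ell\|\nabla\bphi\|_D$, because $\diam(D)\lesssim\ell$. Since $\int_Tv_h\dive\bphi=\|v_h-c_D\|_D^2$, Lemma \ref{lem:green} gives
\begin{equation}\label{eq:locP}
\|v_h-c_D\|_D^2\lesssim\ell^2\sum_{t\cap D\ne\emptyset}\|\uv\|_{\A,t}^2 .
\end{equation}

If $\ell\ge H$, we take $D=T$ and $u=c_T$. Otherwise $r\simeq\ell$. We divide the reference cube into $m^d$ cubes, transport their multilinear nodal functions to functions $\psi_i$ on $T$ with supports $D_i$, and set $u=\sum_ic_{D_i}\psi_i$. As $\sum_i\psi_i=1$,
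\[
u-v_h=\sum_i(c_{D_i}-v_h)\psi_i,\qquad\nabla u=\sum_i(c_{D_i}-v_h)\nabla\psi_i .
\]
We have $|\nabla\psi_i|\lesssim1/\ell$, and each cell meets $\lesssim1$ of the $D_i$ because $\ell\ge h$. In both cases, \eqref{eq:locP} thus bounds the first two terms of \eqref{eq:split}. Adding a constant to $u$ so that its mean is $c_T$ does not increase them.

Finally, $\|\uz\|_{\A,T}\lesssim\|\uv\|_{\A,T}+\|\nabla u\|_T$ by \eqref{eq:inv} and \eqref{eq:interp}. On each cell, $\|z_t\|_t\le\|v_h-u\|_t$ and
\[
h\|z\|_{\partial t}^2\lesssim h\|z-z_t\|_{\partial t}^2+\|z_t\|_t^2\le\ell^2\|\uz\|_{\A,t}^2+\|z_t\|_t^2 .
\]
This bounds $\N_T(\uz)$. \qed

\subsection{Proof of Theorem \ref{thm:trunc}}
(i) Write $\uv-c_T=\uI(u-c_T)+\uz$ as in Theorem \ref{thm:split}. By \eqref{eq:interp}, the first part contributes $\lesssim\|(u-c_T)/\rho_\delta\|_T^2+\|\nabla u\|_T^2$ to the sum. By Lemma \ref{lem:hardy} with $R=H$ and the Poincar\'e inequality, this is $\lesssim(1+\ln(H/\delta))^2\|\nabla u\|_T^2$. The second part contributes at most $\delta^{-2}\ell^2\N_T(\uz)^2$. We conclude by \eqref{eq:split}.

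(ii) The first bound follows from $\tau^{1/2}=\ell^{-1}h^{1/2}$. We claim that, for $\bphi\in H^1(T)^d$,
\begin{equation}\label{eq:dual0}
\Big|\int_Fz\,\bphi\cdot\bn_F\Big|\lesssim\N_T(\uz)\big(\|\bphi\|_T+\ell\|\nabla\bphi\|_T+\ell\|\bphi/\rho_h\|_T\big).
\end{equation}
Let $\vartheta=\vartheta_{F,h}$. The field $\vartheta\bphi$ vanishes on $\partial T\setminus F$, and $\|\nabla(\vartheta\bphi)\|_T\lesssim\|\nabla\bphi\|_T+\|\bphi/\rho_h\|_T$. Since $\|z_h\|_T\le\ell\N_T(\uz)$, Lemma \ref{lem:green} bounds $\int_Fz\,\vartheta\bphi\cdot\bn_F$ by the right-hand side of \eqref{eq:dual0}. On $F$, the function $1-\vartheta$ vanishes outside $\Sigma_h$, and $\rho_h\simeq h$ on the cells that meet $\Sigma_h$. Hence \eqref{eq:tr} gives
\[
\|(1-\vartheta)\bphi\|_F\lesssim h^{1/2}\big(\|\bphi/\rho_h\|_T+\|\nabla\bphi\|_T\big).
\]
Together with $h^{1/2}\|z\|_F\le\ell\N_T(\uz)$, this proves \eqref{eq:dual0}.

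The second bound in \eqref{eq:dual} follows from \eqref{eq:dual0}, from Lemma \ref{lem:hardy} with $s=h$ and $R=\ell_H$, and from $\ell_H\le\ell$. The third follows by taking $\bphi$ constant and using the second estimate of that lemma. \qed

\section{BDDC preconditioner}\label{sec:bddc}

\subsection{Functional setting and the condition number estimates}
We use the framework of \cite[Section 3]{BDMT}, with a general weighting. The sub-assembled space $\U$ consists of the families $\uv=(\uv(T))_T\in\prod_T\U(T)$ that vanish on the faces in $\partial\Omega$, and $\|\uv\|_\A^2\doteq\sum_T\|\uv(T)\|_{\A,T}^2$. Such a family has a jump $[v]$ on each interior coarse face $F$. Given sets $\Lambda_F$ of linear functionals, we have the subspaces
\[
\Ub\subset\Uc\subset\Ut\subset\U .
\]
The bubbles $\Ub$ vanish on all coarse faces. The global HDG space $\Uc$ is defined by $[v]=0$. The BDDC space $\Ut$ is defined by $\lambda([v])=0$ for all $\lambda\in\Lambda_F$ and all interior $F$. We always require $\|\cdot\|_\A$ to be a norm on $\Ut$. Functions of zero energy are constant on each subdomain, so this holds if each $\Lambda_F$ contains a functional that does not vanish on constants. That is the case in Theorems \ref{thm:general} and \ref{thm:voronoi}.

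A \emph{weighting} is a linear map $W:\Ut\to\Uc$ that is the identity on $\Uc$. The \emph{arithmetic weighting} averages the two values on each interior coarse face. Let $\E\uv$ be the discrete harmonic extension, that is, the function of least energy with the same values as $\uv$ on the coarse faces, and let $\Q\doteq\E W$. With $\widehat\A$, $\widetilde\A$, $\A_0$ the energy operators on $\Uc$, $\Ut$, $\Ub$, the preconditioner is
\[
\widehat{\mathcal B}\doteq\Q\widetilde\A^{-1}\Q^\top+\A_0^{-1}.
\]
We denote by $\kappa$ the ratio of the extreme eigenvalues of $\widehat{\mathcal B}\widehat\A$. The next lemma is well known, see \cite{MS}. We include the proof because the lower bounds need an equality.

\begin{lemma}[Condition number]\label{lem:kappa}
We have
\[
\kappa=\sup_{\uv\in\Ut\setminus\{0\}}\frac{\|\Q\uv\|_\A^2}{\|\uv\|_\A^2}\le2+2\sup_{\uv\in\Ut\setminus\{0\}}\frac{\|\E(\uv-W\uv)\|_\A^2}{\|\uv\|_\A^2}.
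\]
\end{lemma}
\begin{proof}
In the energy inner product, $\widehat{\mathcal B}\widehat\A=\Q\Q^*+P_0$, where $P_0$ is the orthogonal projector on $\Ub$. The range of $\Q$ is the orthogonal complement of $\Ub$ in $\Uc$. So the operator is the identity on $\Ub$ and equals $\Q\Q^*$ on that complement. There $\Q\uw=\uw$, which gives $\|\uw\|_\A^2=(\uw,\Q^*\uw)_\A$ and $\|\Q^*\uw\|_\A\ge\|\uw\|_\A$. The extreme eigenvalues are thus $1$ and $\|\Q\|^2$. The inequality follows from $\Q\uv=\E\uv-\E(\uv-W\uv)$.
\end{proof}

\subsubsection*{General polytopal meshes}
For each coarse face $F$, choose a Lipschitz field $\bphi_F$ that vanishes on all other coarse faces and satisfies
\begin{equation}\label{eq:phiF}
|\bphi_F|+H|\nabla\bphi_F|\lesssim1,\qquad\Big|\int_F\bphi_F\cdot\bn_F\Big|\gtrsim H^{d-1}.
\end{equation}
The \emph{flux moment} on $F$ is the functional $\mu\mapsto\int_F\mu\,\bphi_F\cdot\bn_F$.

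Such fields exist. If $F\subset\partial T$, the ball of Assumption \ref{ass:sub}(b) contains a ball $B\subset T$ of radius $\simeq H$ and a translate $B+\be$ disjoint from $T$. Let $b\ge0$ be a standard bump function of height one on $B$, and set $\bphi_F(x)=H^{-1}\be\int_0^1b(x-s\be)\,ds$. Then $H\dive\bphi_F=b-b(\cdot-\be)$, so $\int_F\bphi_F\cdot\bn_T=H^{-1}\int b\simeq H^{d-1}$.

The weighting depends on a length $\delta\in[h,H]$. Let $(\chi_i)_{i\in I}$ be those multilinear nodal functions of the grid $\delta\mathbb Z^d$ whose supports meet $\Sigma_\delta$. Their sum $\eta$ equals $1$ on $\Sigma_\delta$. For $\uv\in\Ut$ we solve two families of local problems in $\U$.
\begin{itemize}[leftmargin=*]
\item For $F$ shared by $T$ and $T'$, consider the functions that vanish in all other subdomains and on all other coarse faces, and have jump $(1-\eta)[v]$ on $F$. Let $R_F\uv$ be the one of least energy.
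\item For $i\in I$, consider the functions that have jump $\chi_i[v]$, and vanish on every cell or face $Z$ with $\chi_i(x_Z)=0$. Let $R_i\uv$ be the one of least energy.
\end{itemize}
Two competitors differ by an element of $\Uc$, so the minimisers are unique and linear in $[v]$. The prescribed jumps add up to $[v]$. Hence
\begin{equation}\label{eq:Wdelta}
W_\delta\uv\doteq\uv-\sum_FR_F\uv-\sum_{i\in I}R_i\uv
\end{equation}
is a weighting.

\begin{theorem}[Condition number on general polytopal meshes]\label{thm:general}
Let $k\ge0$, $0<\tau\le1/h$ and $h\le\delta\le H$. If each $\Lambda_F$ contains the flux moment and $W=W_\delta$, then
\[
\kappa\lesssim\Big(1+\ln\frac H\delta\Big)^2+\frac{\ell^2}{\delta^2}.
\]
In particular, $\delta=\ell_H$ gives $\kappa\lesssim(1+\ln_+(H/\ell))^2+h/(\tau H^2)$, where $\ln_+=\max(\ln,0)$.
\end{theorem}
\begin{proof}See Section \ref{sec:pfgeneral}.\end{proof}

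\begin{remark}[Cost of the weighting]
The problem defining $R_F$ is that of deluxe scaling \cite{DW}. The additional problems $R_i$ are independent of each other and have $\lesssim(\delta/h)^d$ unknowns each. Together they involve a fraction $\lesssim(\delta/H)^2$ of all unknowns. They are small when $\delta\ll H$, and comparable to subdomain problems when $\delta\simeq H$.
\end{remark}

\subsubsection*{Voronoi meshes}
The term $h/(\tau H^2)$ cannot be avoided in general (Theorem \ref{thm:cart}). For $k=0$, it can be avoided on the following meshes.

\begin{assumption}[Regular Delaunay dual]\label{ass:vor}
Whenever two cells $t,t'$ share a face $f$, the vector $x_{t'}-x_t$ is orthogonal to $f$. For each subdomain $T$ there is a conforming simplicial mesh whose vertices are the points $x_t$, $t\subset T$, and whose edges are the segments $[x_t,x_{t'}]$ for cells of $T$ sharing a face. Its simplices are uniformly shape-regular with diameter $\simeq h$, and they fill a John domain $T^*$ with uniformly bounded constant.
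\end{assumption}

The orthogonality holds on any Voronoi mesh, with $x_t$ the sites. The second part concerns the Delaunay triangulation restricted to a subdomain. It excludes, for instance, a cell attached to its subdomain by a single face.

For $\br\in\RM$, let $\br_h$ be the field equal to $\br(x_t)$ on each cell $t$. Since $(\br(x_{t'})-\br(x_t))\cdot(x_{t'}-x_t)=0$, the normal component of $\br_h$ is single-valued on every face. We can thus define the \emph{rigid-body moments}
\begin{equation}\label{eq:rigid}
\lambda_{F,\br}(\mu)\doteq\int_F\mu\,\br_h\cdot\bn_F,\qquad\br\in\RM .
\end{equation}
At most $d(d+1)/2$ of them are independent.

\begin{theorem}[Condition number on Voronoi meshes]\label{thm:voronoi}
Let $k=0$ and $0<\tau\le1/h$, let Assumption \ref{ass:vor} hold, and let $W$ be the arithmetic weighting.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If each $\Lambda_F$ contains the rigid-body moments, then $\kappa\lesssim L^2$.
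\item If each $\Lambda_F$ contains the mean value, then $\kappa\lesssim L^2+L/(\tau H)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section \ref{sec:pfvoronoi}.\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pfgeneral}
Let $\uv\in\Ut$, and let $c_T$ be the mean of $v_h$ on $T$. Theorem \ref{thm:split} and the Poincar\'e inequality give $\|v_h-c_T\|_T\lesssim(H+\ell)\|\uv\|_{\A,T}$. For a coarse face $F$ of $T$, Lemma \ref{lem:green} applied to $\uv(T)-c_T$ and $\bphi_F$ then yields
\[
\Big|\int_F(v(T)-c_T)\,\bphi_F\cdot\bn_F\Big|\lesssim H^{d/2-1}(H+\ell)\|\uv\|_{\A,T}.
\]
The flux moment of $\uv$ is the same on both sides of an interior coarse face, and it is zero on a boundary coarse face. By \eqref{eq:phiF},
\begin{equation}\label{eq:const}
H^{d/2}|c_T-c_{T'}|\lesssim(H+\ell)\big(\|\uv\|_{\A,T}+\|\uv\|_{\A,T'}\big),\qquad H^{d/2}|c_T|\lesssim(H+\ell)\|\uv\|_{\A,T}.
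\end{equation}
The first bound holds if $T$ and $T'$ share a coarse face, and the second if $T$ has a boundary coarse face.

For each local problem we now give a competitor of the form $\chi(\uv-c)$, with $c\in\R$.
\begin{itemize}[leftmargin=*]
\item For $R_F$, take $\chi=(1-\eta)\vartheta_{F,\delta}$ and $c=c_T$ in $T$ and $T'$, and extend by zero to the other subdomains. By \eqref{eq:cut}, $\chi=1-\eta$ on $F$ and $\chi=0$ on $\Gamma_F$.
\item For $R_i$, take $\chi=\chi_i$. If $\chi_i(x_f)>0$ for some face $f\subset\partial\Omega$, take $c=0$, so that the boundary condition holds. Otherwise take $c=c_{T_0}$, where $T_0$ is a subdomain closest to the support of $\chi_i$.
\end{itemize}
In all cases $|\nabla\chi|\lesssim1/\rho_\delta$, because $\rho_\delta\simeq\delta$ on the supports of the $\chi_i$.

By Assumption \ref{ass:sub}(a), two subdomains at distance $\lesssim H$ are joined in $\Omega$ by a path of length $\lesssim H$. After a perturbation, this path avoids the $(d-2)$-dimensional skeleton of the mesh. The two subdomains are therefore linked by a chain of $\lesssim1$ subdomains in which consecutive ones share a coarse face. Let $\omega_T$ be the union of the subdomains within distance $CH$ of $T$, with $C\lesssim1$ large enough. For every $T$ on which a competitor is not zero, \eqref{eq:const} gives
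\[
H^{d/2}|c-c_T|\lesssim(H+\ell)\|\uv\|_{\A,\omega_T}.
\]
By \eqref{eq:mult}, on each cell $t\subset T$,
\[
\|\chi(\uv-c)\|_{\A,t}^2\lesssim\|\uv\|_{\A,t}^2+\frac{\|\uv-c_T\|_{0,t}^2}{\rho_\delta(x_t)^2}+\frac{|t|}{\rho_\delta(x_t)^2}\,\frac{(H+\ell)^2}{H^d}\|\uv\|_{\A,\omega_T}^2 .
\]
Each cell is involved in $\lesssim1$ local problems. Put $K=1+\ln(H/\delta)$. The minimality of $R_F\uv$ and $R_i\uv$, the estimate \eqref{eq:dhardy} and the second bound of Lemma \ref{lem:hardy} give
\[
\|\uv-W_\delta\uv\|_\A^2\lesssim\sum_F\|R_F\uv\|_\A^2+\sum_i\|R_i\uv\|_\A^2\lesssim\Big[K^2+\frac{\ell^2}{\delta^2}+K\Big(1+\frac{\ell^2}{H^2}\Big)\Big]\|\uv\|_\A^2 .
\]
Since $1\le K\le(H/\delta)^2$, the third term is bounded by the first two. The operator $\E$ does not increase the energy, so Lemma \ref{lem:kappa} concludes the proof. \qed

\subsection{Face restriction operator on Voronoi meshes}
In this section and the next, $k=0$ and Assumption \ref{ass:vor} holds. Let $F$ be an interior coarse face of $T$, and let $\mu$ be piecewise constant on $F$. We denote by $\theta_F^T\mu$ the element of $\U(T)$ of least energy that equals $\mu$ on $F$ and $0$ on the rest of $\partial T$. We need one bound on $\theta_F^T$ for each part of the splitting. For $g\in H^1(T)$, let $\pi g$ be the function equal to $\pi_fg$ on each face $f\subset F$.

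\begin{lemma}[Restriction of the regular part]\label{lem:smooth}
For $g\in H^1(T)$, we have $\|\theta_F^T\pi g\|_{\A,T}\lesssim\|\nabla g\|_T+\|g/\rho_h\|_T$.
\end{lemma}
\begin{proof}
Take $\vartheta_{F,h}\uI g$ and reset its values on $F$ to $\pi g$. The result has the required boundary values. The reset only affects cells with $\rho_h(x_t)\simeq h$. By \eqref{eq:mult} and \eqref{eq:inv}, the energy seminorm of the result on a cell $t$ is therefore $\lesssim\|\uI g\|_{\A,t}+\rho_h(x_t)^{-1}\|\uI g\|_{0,t}$. We conclude by \eqref{eq:interp}.
\end{proof}

The remainder is handled by rigidity. Let $\bp$ be a piecewise constant vector field on $T$. On a face $f$ between two cells $t,t'$ of $T$, put $[\bp]=\bp_t-\bp_{t'}$ and $\bn_f=\bn_t$. With sums over these faces, define
\[
|\bp|_{1}^2\doteq h^{-1}\sum_f\|[\bp]\|_f^2,\qquad|\bp|_{n}^2\doteq h^{-1}\sum_f\|[\bp]\cdot\bn_f\|_f^2 .
\]

\begin{lemma}[Korn inequality with normal jumps]\label{lem:korn}
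For each piecewise constant $\bp$ on $T$ there is $\br\in\RM$ with
\begin{equation}\label{eq:korn}
|\bp-\br_h|_1+H^{-1}\|\bp-\br_h\|_T\lesssim|\bp|_n .
\end{equation}
Moreover, every $\br\in\RM$ satisfies
\begin{equation}\label{eq:rm}
H|\br_h|_1+H^{1/2}\|\br_h\cdot\bn_F\|_F\lesssim\|\br_h\|_T .
\end{equation}
\end{lemma}
\begin{proof}
Let $\bp^*$ be the continuous piecewise affine field on $T^*$ with $\bp^*(x_t)=\bp_t$. By shape regularity, $\|\bp^*\|_{T^*}\simeq\|\bp\|_T$ and $\|\nabla\bp^*\|_{T^*}\simeq|\bp|_1$. Note that $(\br_h)^*=\br$. On a simplex with edge $\be=x_t-x_{t'}$, orthogonality gives
\[
\be\cdot\bm\varepsilon(\bp^*)\be=[\bp]\cdot\be=\pm|\be|\,[\bp]\cdot\bn_f .
\]
By polarisation, the values of a quadratic form on the edges of a shape-regular simplex bound its matrix. Hence $\|\bm\varepsilon(\bp^*)\|_{T^*}\lesssim|\bp|_n$, and Theorem \ref{thm:john}(ii) gives \eqref{eq:korn}.

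The John domain $T^*$ has measure $\simeq H^d$ and lies in the convex hull of $T$, so it contains a ball of radius $\simeq H$ within distance $\lesssim H$ of $T$. Since $\br$ is affine, $\sup_T|\br|+H|\nabla\br|\lesssim H^{-d/2}\|\br\|_{T^*}$. This implies \eqref{eq:rm}.
\end{proof}

\begin{proposition}[Restriction of the remainder]\label{prop:lift}
We have $\|\theta_F^T\mu\|_{\A,T}\lesssim\N_F(\mu)+\mathcal M_F(\mu)$, where $\mathcal M_F(\mu)\doteq0$ if $\ell\le H$, and
\[
\mathcal M_F(\mu)\doteq\sup_{\br\in\RM\setminus\{0\}}\frac{|\lambda_{F,\br}(\mu)|}{\|\br_h\|_T}\lesssim H^{-1/2}\|\mu\|_F\qquad\text{if }\ell>H .
\]
\end{proposition}
\begin{proof}
The bound on $\mathcal M_F$ follows from \eqref{eq:rm}. Let $\bq$ be the piecewise constant field on $T$ such that, for all piecewise constant $\bp$,
\begin{equation}\label{eq:truss}
\int_T\bq\cdot\bp+\tau^{-1}\sum_f\int_f([\bq]\cdot\bn_f)([\bp]\cdot\bn_f)=\int_F\mu\,\bp\cdot\bn_T .
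\end{equation}
Set $X^2\doteq\|\bq\|_T^2+\ell^2|\bq|_n^2=\int_F\mu\,\bq\cdot\bn_T$. Define $\uw\in\U(T)$ by $w_t=0$ in the cells, $w_f=-\tau^{-1}[\bq]\cdot\bn_f$ on the faces inside $T$, $w=\mu$ on $F$, and $w=0$ on the rest of $\partial T$. Summing \eqref{eq:G} over the cells and comparing with \eqref{eq:truss} shows that $\bG_t\uw=\bq_t$. Hence
\begin{equation}\label{eq:wX}
\|\theta_F^T\mu\|_{\A,T}^2\le\|\uw\|_{\A,T}^2\le2X^2+\tau\|\mu\|_F^2 .
\end{equation}

It remains to bound $X$. By \eqref{eq:korn}, there is $\br\in\RM$ with $|\bq-\br_h|_1+H^{-1}\|\bq-\br_h\|_T\lesssim X/\ell$. In particular, $\|\br_h\|_T\lesssim(1+H/\ell)X$.

If $\ell>H$, set $\bp=\bq-\br_h$, and note that $|\lambda_{F,\br}(\mu)|\lesssim\mathcal M_F(\mu)X$. If $\ell\le H$, set $\bp=\bq$, and note that $|\br_h|_1\lesssim X/\ell$ by \eqref{eq:rm}. In both cases,
\begin{equation}\label{eq:p}
|\bp|_1+\ell_H^{-1}\|\bp\|_T\lesssim X/\ell,\qquad X^2\lesssim\Big|\int_F\mu\,\bp\cdot\bn_T\Big|+\mathcal M_F(\mu)X .
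\end{equation}

We regard each component of $\bp$ as a hybrid function, by giving each face the value of one adjacent cell of $T$. Theorem \ref{thm:split}, applied with $1/h$ in place of $\tau$, provides $\bphi\in H^1(T)^d$ with $\|\nabla\bphi\|_T+h^{-1}\|\bphi-\bp\|_T\lesssim|\bp|_1$. We extend $\bphi$ by \eqref{eq:ext}. Using $h\le\ell_H\le H$, \eqref{eq:p} and \eqref{eq:tr}, we obtain
\[
\|\nabla\bphi\|_{\R^d}+\ell_H^{-1}\|\bphi\|_{\R^d}\lesssim X/\ell,\qquad\|\bphi-\bp\|_F\lesssim h^{1/2}X/\ell=\tau^{1/2}X .
\]
Writing $\bp=\bphi+(\bp-\bphi)$ and recalling \eqref{eq:NF}, we find $|\int_F\mu\,\bp\cdot\bn_T|\lesssim\N_F(\mu)X$. By \eqref{eq:p}, $X\lesssim\N_F(\mu)+\mathcal M_F(\mu)$, and \eqref{eq:wX} concludes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:voronoi}}\label{sec:pfvoronoi}
Let $\uv\in\Ut$. On a subdomain $T$ we have $\E(\uv-W\uv)=\frac12\sum_F\theta_F^Tj_F$. The sum runs over the $\lesssim1$ interior coarse faces of $T$, and $j_F=v(T)-v(T')$, where $T'$ is the neighbour across $F$. Fix $F$, and write $j=j_F$ and $Y=\|\uv\|_{\A,T}+\|\uv\|_{\A,T'}$. By Lemma \ref{lem:kappa}, it suffices to bound $\|\theta_F^Tj\|_{\A,T}^2/Y^2$.

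Apply Theorem \ref{thm:split} in $T$ and in $T'$, and extend $u_{T'}-c_{T'}$ by \eqref{eq:ext}. On $F$ this gives $j=c+\pi g+\zeta$, where
\[
c=c_T-c_{T'},\qquad g=(u_T-c_T)-(u_{T'}-c_{T'}),\qquad\zeta=z(T)-z(T').
\]
Here $g=0$ if $\ell>H$. The Poincar\'e inequality, \eqref{eq:ext}, \eqref{eq:split} and \eqref{eq:dual} yield
\begin{equation}\label{eq:parts}
\|\nabla g\|_T+H^{-1}\|g\|_T+H^{-1/2}\|g\|_F+\tau^{1/2}\|\zeta\|_F\lesssim Y,\qquad\N_F(\zeta)\lesssim LY .
\end{equation}

Suppose that $\ell\le H$. Lemmas \ref{lem:smooth} and \ref{lem:hardy} give $\|\theta_F^T\pi g\|_{\A,T}\lesssim LY$ and $\|\theta_F^Tc\|_{\A,T}\lesssim L^{1/2}H^{d/2-1}|c|$. Proposition \ref{prop:lift} gives $\|\theta_F^T\zeta\|_{\A,T}\lesssim LY$.

Suppose that $\ell>H$. We apply Proposition \ref{prop:lift} to $j=c+\zeta$. The trace bound in \eqref{eq:ext} and the inequality $\tau^{1/2}\le H^{1/2}/\ell$ show that $\N_F(c)\lesssim H^{d/2}|c|/\ell$.

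In both cases,
\begin{equation}\label{eq:master}
\|\theta_F^Tj\|_{\A,T}\lesssim LY+L^{1/2}\frac{H^{d/2}}{H+\ell}|c|+\mathcal M_F(j).
\end{equation}

(i) The constraints give $\mathcal M_F(j)=0$, and those associated with translations give $\int_Fj\,\bn_F=0$. By Assumption \ref{ass:sub}(b), \eqref{eq:parts} and the third bound in \eqref{eq:dual},
\[
H^{d-1}|c|\lesssim\Big|\int_F\pi g\,\bn_F\Big|+\Big|\int_F\zeta\,\bn_F\Big|\lesssim L^{1/2}H^{d/2-1}(H+\ell)Y .
\]
So \eqref{eq:master} becomes $\|\theta_F^Tj\|_{\A,T}\lesssim LY$.

(ii) Since $\int_Fj=0$, the constant $-c$ is the mean of $\pi g+\zeta$ on $F$. By \eqref{eq:parts}, $\|c\|_F+\|j\|_F\lesssim(H^{1/2}+\tau^{-1/2})Y$. As $|F|\simeq H^{d-1}$, we get
\[
H^{d/2-1}|c|+\mathcal M_F(j)\lesssim\big(1+(\tau H)^{-1/2}\big)Y .
\]
So \eqref{eq:master} becomes $\|\theta_F^Tj\|_{\A,T}^2\lesssim(L^2+L/(\tau H))Y^2$. \qed

\section{Application to particular meshes and methods}\label{sec:app}

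We now prove the lower bounds. In each case we construct $\uv\in\Ut$ whose reconstructed gradient vanishes, show that the reconstructed gradient of $\Q\uv$ is not small, and apply Lemma \ref{lem:kappa}. These bounds do not contradict \cite{BDMT}, whose norm equivalence assumption fails as $\tau h\to0$.

\subsection{Jagged coarse faces}
Let $k\ge0$, and let $F$ be an interior coarse face. For a cell $t$ on either side of $F$, let $F_t$ be the union of its faces contained in $F$. We measure the jaggedness of $F$ by
\[
\beta_F\doteq\frac1{|F|}\sum_t\beta_{F,t},\qquad\beta_{F,t}\doteq\min_{\bp\in\Pk(t)^d}\|1-\bp\cdot\bn_t\|_{F_t}^2 .
\]
We call $F$ \emph{jagged} if $\beta_F\gtrsim1$. A flat face has $\beta_F=0$.

\begin{theorem}[Failure of face averages]\label{thm:jagged}
Let $k\ge0$, let each $\Lambda_F$ consist of the mean value alone, and let $W$ be the arithmetic weighting. Suppose that some subdomain $T$ has no boundary coarse face, and that $\beta_F\ge\beta>0$ for all its coarse faces. Then
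\[
\kappa\gtrsim\frac{\beta}{\tau H}.
\]
\end{theorem}
\begin{proof}
Let $\mu_{F,t}=1-\bp\cdot\bn_t$ on $F_t$, where $\bp$ attains the minimum in $\beta_{F,t}$. This residual is orthogonal to the normal traces of $\Pk(t)^d$. In particular,
\begin{equation}\label{eq:res}
\int_{F_t}\mu_{F,t}=\|\mu_{F,t}\|_{F_t}^2=\beta_{F,t},\qquad\int_{F_t}\mu_{F,t}\,\bn_t=\bm0 .
\end{equation}
Let $\uz_{F,t}\in\U$ equal $\mu_{F,t}$ on the copy of $F_t$ that belongs to the subdomain of $t$, and zero elsewhere. Only the cell $t$ sees this function, and $\bG_t\uz_{F,t}=\bm0$ by \eqref{eq:G}. Let $\underline1_T$ be equal to $1$ in $T$ and to $0$ in the other subdomains, and set
\[
\uv=\underline1_T+\sum_{F\subset\partial T}\frac1{\beta_F}\Big(\sum_{t\not\subset T}\uz_{F,t}-\sum_{t\subset T}\uz_{F,t}\Big).
\]
By \eqref{eq:res}, every jump of $\uv$ has zero mean, so $\uv\in\Ut$. The reconstructed gradient of $\uv$ vanishes, and the $\uz_{F,t}$ have disjoint supports. Thus
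\[
\|\uv\|_\A^2=\tau\sum_{F\subset\partial T}\frac{|F|}{\beta_F}\lesssim\frac{\tau H^{d-1}}{\beta}.
\]
Let $T'$ share the coarse face $F$ with $T$. On $F$, the function $\Q\uv$ equals $\frac12$ plus a combination of the $\mu_{F,t}$. It vanishes on the rest of $\partial T'$. Constant test fields in \eqref{eq:G}, together with \eqref{eq:res}, give
\[
\sum_{t\subset T'}\int_t\bG_t\Q\uv=\frac12\int_F\bn_{T'} .
\]
By Assumption \ref{ass:sub}(b) and the Cauchy--Schwarz inequality, $\|\Q\uv\|_\A^2\gtrsim H^{2d-2}/|T'|\simeq H^{d-2}$. Lemma \ref{lem:kappa} concludes the proof.
\end{proof}

\begin{remark}[Examples]
Let $k=0$, and let $t$ be a regular hexagon with three consecutive faces in $F$. Their normals satisfy $\bn_1-\bn_2+\bn_3=\bm0$, so $\mu_{F,t}=\frac13(1,-1,1)$ and $\beta_{F,t}=|f|/3$. An interface in a honeycomb mesh is therefore jagged as soon as a fixed proportion of its turns have the same direction as the preceding turn. This is the case when the mesh is cut into large hexagonal subdomains with sides orthogonal to the Delaunay edges. That partition also satisfies Assumption \ref{ass:vor}, and Theorems \ref{thm:voronoi} and \ref{thm:jagged} give
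\[
\frac1{\tau H}\lesssim\kappa\lesssim L^2+\frac L{\tau H}\quad\text{with mean values},\qquad\kappa\lesssim L^2\quad\text{with rigid-body moments}.
\]
Agglomerated cells give examples for every $k$. Suppose that $F_t$ contains faces with outer normal $\be_1$ on $k+1$ distinct hyperplanes, and one face with outer normal $-\be_1$. Then $\bp\cdot\bn_t=1$ on the former forces $\bp\cdot\be_1\equiv1$, so $\beta_{F,t}>0$.
\end{remark}

\subsection{Cartesian meshes}
In this section $\Omega=(0,1)^d$, the cells are cubes, and $h$ denotes their side length. A weighting has \emph{range} $\sigma\in\{0,1,2,\dots\}$ if $W\uv=\uv$ on every coarse face at distance greater than $\sigma H$ from all the coarse faces on which $\uv$ jumps. Weightings that act face by face, such as the arithmetic and deluxe ones, have range $0$. The weighting $W_\delta$ has range $4$.

\begin{theorem}[Lower bound for small coarse spaces]\label{thm:cart}
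Let $k\ge0$, and let the subdomains be cubes of side $H\le1/(3\sigma+5)$. If $W$ has range $\sigma$ and each $\Lambda_F$ has fewer than $\frac12(H/h)^{d-1}$ elements, then
\[
\kappa\ge\frac{1}{8(\sigma+1)^2}\,\frac{h}{\tau H^2}.
\]
\end{theorem}
\begin{proof}
Write $x=(x_1,x')$, and let $S=[0,H]^{d-1}$ and $D=(\sigma+1)H$. The sets $F_j=\{H+jD\}\times S$, $j=0,\dots,3$, are interior coarse faces. Let $\Psi$ be the space of functions $\psi(x')$ on $S$ whose restriction to each fine face belongs to $\Pk$ and is orthogonal to $\mathbb P_{k-1}$, with $\mathbb P_{-1}=\{0\}$. Its dimension is at least $(H/h)^{d-1}$.

For $\psi\in\Psi$, define $\uv\in\U$ as follows. In the subdomains between $F_0$ and $F_2$, set $v_f=\psi$ on every face orthogonal to $\be_1$. All other components are zero. This function jumps only on $F_0$ and $F_2$. These two faces carry fewer than $\dim\Psi$ constraints, so we can choose $\psi\ne0$ with $\uv\in\Ut$.

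If $p\in\Pk$, then $p(x_1+h,x')-p(x_1,x')$ has degree at most $k-1$. By \eqref{eq:G}, $\bG_t\uv=\bm0$ in every cell. There are $2D/h$ layers of cells between $F_0$ and $F_2$, so
\[
\|\uv\|_\A^2=\frac{4\tau D}h\|\psi\|_S^2 .
\]
The faces $F_1$ and $F_3$ are at distance $D>\sigma H$ from the jumps. Hence $\Q\uv=\psi$ on $F_1$ and $\Q\uv=0$ on $F_3$. We test \eqref{eq:G} with the divergence-free field $\bp=\psi(x')\be_1$ in the cells between $F_1$ and $F_3$. Since $\Q\uv$ is single-valued, the sum telescopes to
\[
\sum_t\int_t\bG_t\Q\uv\cdot\bp=-\|\psi\|_S^2 .
\]
As $\sum_t\|\bp\|_t^2=2D\|\psi\|_S^2$, we obtain $\|\Q\uv\|_\A^2\ge\|\psi\|_S^2/(2D)$. Lemma \ref{lem:kappa} gives $\kappa\ge h/(8\tau D^2)$.
\end{proof}

In particular, on these partitions with $3h\le H\le\min(\ell,1/17)$, the preconditioner of Theorem \ref{thm:general} with $\delta=H$ and one flux moment per face has $\kappa\simeq h/(\tau H^2)$.

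\begin{remark}[Arithmetic weights do not suffice in Theorem \ref{thm:general}]
On a Cartesian mesh, let $F$ be shared by $T$ and $T'$ and carry $m$ constraints. Suppose that $F$ is crenellated: consecutive cells $t_0,\dots,t_{4m+3}$ in the direction $\be_1$ belong alternately to $T'$ and $T$. Assumption \ref{ass:sub} allows this. Take $\psi\ne0$ in $\Pk(f)$ orthogonal to $\mathbb P_{k-1}(f)$, where $f$ is the cross-section of this row. For $i=0,\dots,m$, put $a_i\psi$ on the copies in $T$ of the two faces of $t_{4i+1}$ orthogonal to $\be_1$, and put zero elsewhere. Some $a\ne0$ satisfies the constraints, and the energy is $2\tau|a|^2\|\psi\|_f^2$. After arithmetic averaging, the cell $t_{4i+2}$ has the values $a_i\psi/2$ and $0$ on opposite faces. Testing \eqref{eq:G} with $\psi\be_1$ shows that its energy is at least $a_i^2\|\psi\|_f^2/(4h)$. Thus $\kappa\ge1/(8\tau h)$, however large $H/\ell$ is.
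\end{remark}

\subsection{Other discontinuous skeletal methods}
The estimates above persist, up to constants, for any scheme whose cell energies are uniformly equivalent to \eqref{eq:energy}. Indeed, $\|\Q\uv\|_\A$, $\|R_F\uv\|_\A$ and $\|R_i\uv\|_\A$ are all minimal energies. Since $|\uv|_{1,t}^2\simeq\|\bG_t\uv\|_t^2+h^{-1}\|v-v_t\|_{\partial t}^2$, we have
\[
\|\uv\|_{\A,t}^2\simeq\|\bG_t\uv\|_t^2+\epsilon|\uv|_{1,t}^2,\qquad\epsilon=\tau h .
\]
The results therefore cover the HHO method with gradient reconstructed in $\Pk(t)^d$ \cite[Section 4.2]{DD} and stabilisation multiplied by $\epsilon\le1$. For $k=0$, this is the usual lowest-order HHO method with a small stabilisation coefficient.

Theorem \ref{thm:cart} also holds for the tensor-product HDG method, in which $\mathbb Q_k$ replaces $\Pk$, with the lower bound divided by $(d-1)(2k+1)$. In the proof, take $\psi$ on each fine face to be a multiple of the product of the Legendre polynomials of degree $k$, and set $v_t=\psi$ in the cells between $F_0$ and $F_2$. Then $\bG_t\uv=\bm0$ again, and the stabilisation is carried by the $2(d-1)$ lateral faces of each cell.

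We have not tracked the dependence of the upper bounds on $k$. We also do not know whether a bounded number of constraints per face gives a bound uniform in $\tau$ on Voronoi meshes when $k\ge1$.

\end{document}
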